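# MULTIPLICATIVE CENSORING: A SHORT PROOF OF THE $L_p$-RISK BOUND FOR HARD THRESHOLDING, AND ITS RANGE OF VALIDITY

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Abbaszadeh, Chesneau and Doosti (2013) stated $L_p$-risk bounds, over Besov balls $B^s_{r,q}(M)$, for a wavelet hard thresholding estimator of a derivative of a multiplicatively censored density on $[0,1]$. We give a short proof based on one exponential moment and one interpolation inequality. It keeps their boundary and square integrability assumptions, drops their bound on the density of the observations, and gives an explicit admissible threshold constant. The stated rates follow whenever $r\ge p$ or $s\ge 1/r$. For the other parameters the published statement is not always true. We determine when it holds, and show that a higher finest resolution level restores it whenever $s>1/r-1/p$.

**Key-Words:**

- *density derivatives; multiplicative censoring; hard thresholding; Besov balls; $L_p$-risk.*

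**AMS Subject Classification:**

- 62G07, 62G20.

## 1. INTRODUCTION

In the multiplicative censoring model, the data are
$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\},\tag{1.1}$$
where the $U_i$ are uniform on $[0,1]$, the $X_i$ have an unknown density $f$ on $[0,1]$, and all these hidden variables are independent. The target is $f^{(m)}$, for a fixed integer $m\ge0$. The model goes back to [14]; wavelet and kernel estimators are studied in [1] and [3] respectively.

The main result of Abbaszadeh, Chesneau and Doosti [2, Theorem 4.2] bounds the $L_p$-risk of a hard thresholding estimator of $f^{(m)}$ over Besov balls, with three regimes of convergence. Their proof applies the inequalities of Rosenthal and Bernstein to the empirical coefficients. It then invokes a general theorem, for whose proof the reader is sent to the maxiset theory of [13] and to [4].

This paper gives a complete proof in two short steps. First, one exponential moment bounds the risk of each thresholded coefficient $d$ in terms of $\min(|d|,t)$, where $t$ is the threshold. Second, we sum these bounds using only
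$$\min(|d|,t)^p\le t^{p-u}|d|^u,\qquad 0<u\le p.\tag{1.2}$$
The exponent of the resulting bound is a piecewise affine function of $u$. Its zero gives the rate, and the extra logarithm appears when the zero falls on its corner.

The ingredients are classical. The coefficientwise bound is an oracle inequality in the sense of [7], and the exponential moment is the usual Bernstein–Chernoff calculation. Variance bounds using the special form of the density of $Y_1$ occur in [3]. Inequalities such as (1.2) are used in [8] and [12], and the zero just mentioned is the weak-$\ell_u$ index of [13]. Bounding each level by a minimum of geometric sequences comes from [6] and [9]; see also [11]. The closest argument we know is that of Gannaz and Wintenberger [10], who bound the risk of a coefficient in three ways and use these bounds on successive ranges of levels.

Our simplification is that one calculation covers the dense and sparse regimes, every $p\ge1$, and both $r<p$ and $r\ge p$, with no intermediate resolution levels to tune. The argument needs neither Rosenthal's inequality, nor unconditionality of the basis, nor weak Besov embeddings.

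One correction is necessary. The theorem of [2] is stated for all $s>0$, whereas the classical result of [8] assumes $s>1/r$. For some parameters with $r<p$ and $s<1/r$, the levels omitted by the estimator contribute more than the announced rate, and the statement is false. Under the boundary and integrability assumptions of [2], and for a large enough threshold constant, we prove it whenever it is true and identify the exceptions.

Section 2 fixes the notation for wavelets and Besov balls, and Section 3 recalls the estimator. Section 4 states the results and Section 5 proves them.

## 2. WAVELETS AND BESOV BALLS

We write $\|\cdot\|_p$ for the norm of $L_p([0,1])$ and set $a=m+3/2$.

### 2.1. Wavelets

As in [2], we use a boundary-corrected Daubechies basis of class $\mathcal C^{m+1}$, with coarsest level $\tau\ge1$ (see [5]). Every $h\in L_2([0,1])$ has the orthonormal expansion
$$h=\sum_{k=0}^{2^\tau-1}c_{\tau,k}\phi_{\tau,k}+\sum_{j\ge\tau}\sum_{k=0}^{2^j-1}d_{j,k}\psi_{j,k}.$$

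Let $w$ be any $\phi_{j,k}$ or $\psi_{j,k}$, with $j\ge\tau$. It is supported in an interval of length at most $C2^{-j}$. For fixed $j$, each point lies in a bounded number of these intervals. Moreover, $\|w^{(l)}\|_\infty\le C2^{j(l+1/2)}$ for $0\le l\le m+1$. Hence there is a constant $K$, depending only on the basis and $m$, such that
$$\|w^{(m)}\|_\infty+\|w^{(m+1)}\|_2\le K2^{j(m+1)},\qquad \|w^{(m)}\|_\infty+\|w^{(m+1)}\|_\infty\le K2^{ja}.\tag{2.1}$$

### 2.2. Besov balls

Let $s>0$, $M>0$ and $r,q\in[1,\infty]$. We write $h\in B^s_{r,q}(M)$ when
$$b_j:=2^{j(s+1/2-1/r)}\|(d_{j,k})_k\|_{\ell_r}\quad\text{satisfies}\quad\|(b_j)_{j\ge\tau}\|_{\ell_q}\le M.\tag{2.2}$$
The balls of [2] satisfy (2.2), up to a change of radius.

Only for the counterexample do we need the following standard characterization (see [5] and [12, Chapter 9]). For $0<s<1$ and $h\in L_r([0,1])$, condition (2.2) holds for some $M$ if and only if
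$$t\mapsto t^{-s}\sup_{0<z\le t}\|h(\cdot+z)-h\|_{L_r([0,1-z])}\quad\text{belongs to } L_q\big((0,1),dt/t\big).\tag{2.3}$$

## 3. ESTIMATORS

### 3.1. Empirical coefficients

From now on, $c_{j,k}$, $d_{j,k}$ and $b_j$ refer to $f^{(m)}$. Define
$$Tw(y)=(-1)^m\big(y\,w^{(m)}(y)\big)'=(-1)^m\big(w^{(m)}(y)+y\,w^{(m+1)}(y)\big).$$
The empirical coefficients of [2] are
$$\hat c_{j,k}=\frac1n\sum_{i=1}^nT\phi_{j,k}(Y_i),\qquad \hat d_{j,k}=\frac1n\sum_{i=1}^nT\psi_{j,k}(Y_i).$$

The density $g$ of $Y_1$ satisfies
$$g(y)=\int_y^1\frac{f(x)}x\,dx\le\frac1y,\qquad 0<y\le1.\tag{3.1}$$

### 3.2. The hard thresholding estimator

Set
$$\varepsilon=\sqrt{\frac{\ln n}{n}},\qquad t_j=\kappa\,2^{j(m+1)}\varepsilon,\qquad \tilde d_{j,k}=\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge t_j\}}.$$
The estimator of [2] is
$$\hat f^{(m)}_{hard}=\sum_{k=0}^{2^\tau-1}\hat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k=0}^{2^j-1}\tilde d_{j,k}\psi_{j,k},\tag{3.2}$$
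where $\kappa$ is a large enough constant and the integer $j_1$ is defined by
$$2^{j_1}\le\varepsilon^{-1/a}<2^{j_1+1}.\tag{3.3}$$
We take $n\ge3$ large enough that $j_1\ge\tau$. We denote by $\Pi$ the orthogonal projection onto the span of the basis functions appearing in (3.2).

## 4. RESULTS

Derivatives are understood with $f,\dots,f^{(m-1)}$ absolutely continuous. The assumptions of [2] are:

- **(A1)** $f^{(v)}$ vanishes at $0$ and $1$, for $0\le v\le m$;
- **(A2)** $\|f^{(v)}\|_2\le C_*$, for $0\le v\le m$;
- **(A3)** $g$ is bounded by a known constant.

Our upper bounds do not use (A3).

For $1\le p<\infty$, put $s_*=s-(1/r-1/p)_+$ and
$$\alpha=\begin{cases}\dfrac{s}{s+a},& rs>a(p-r),\\[2mm] \dfrac{s_*}{s+a-1/r},& rs\le a(p-r).\end{cases}$$
The rate in [2, Theorem 4.2] is then
$$\varphi_n=\Big(\frac{\ln n}{n}\Big)^{p\alpha/2}\times\begin{cases}1,& rs\ne a(p-r),\\ (\ln n)^{(p-r/q)_+},& rs=a(p-r).\end{cases}$$

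**Theorem 4.1.** *Consider (1.1) under (A1) and (A2). Let $p\ge1$ and $\kappa\ge2K(1+ap)$, and suppose that $f^{(m)}\in B^s_{r,q}(M)$ with $s>0$, $r\ge1$ and $q\ge1$. Then*
$$\mathbb E\big\|\hat f^{(m)}_{hard}-\Pi f^{(m)}\big\|_p^p\le C\varphi_n.\tag{4.1}$$
*If $r\ge p$ or $s\ge1/r$, then also*
$$\mathbb E\big\|\hat f^{(m)}_{hard}-f^{(m)}\big\|_p^p\le C\varphi_n.\tag{4.2}$$
*The constant $C$ depends only on the basis and on $m,p,s,r,q,M,\kappa$.*

Inequality (4.2) is the conclusion of [2, Theorem 4.2]. Since (4.1) holds for all parameters, (4.2) is true exactly when $\|f^{(m)}-\Pi f^{(m)}\|_p^p=O(\varphi_n)$. The next result settles this in the remaining cases.

**Theorem 4.2.** *Keep the assumptions made for (4.1), and let $r<p$ and $s<1/r$. Put*
$$\sigma=s-\omega\Big(\frac1r-\frac1p\Big),\qquad \omega=\begin{cases}1,& s\ge 1/r-1/2,\\ s/(1/r-1/2),& s<1/r-1/2.\end{cases}$$

1. *If $s_*>0$ and $\sigma\ge a\alpha$, then (4.2) holds, with $C$ depending also on $C_*$.*
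2. *If $s_*>0$ and $\sigma<a\alpha$, then (4.2) fails for some fixed density satisfying (A1)–(A3), with $f^{(m)}\in B^s_{r,q}(M)$ for some $M$.*
3. *If $s_*\le0$, then $\varphi_n\ge1$, and (4.2) holds if and only if $f^{(m)}\in L_p([0,1])$, with $C$ depending also on $\|f^{(m)}\|_p$. For $p\le2$, this follows from (A2).*
4. *If $s_*>0$ and (3.3) is replaced by $2^{j_1}\le n/\ln n<2^{j_1+1}$, then (4.2) holds with no condition on $\sigma$.*

**Remark 4.1.** The exceptions include the mean integrated squared error. For $m=0$, $p=2$, $r=1$ and $s=3/4$, the announced rate is $(\ln n/n)^{1/5}$. The density constructed for part 2 has risk at least $c(\ln n)^{-4}(\ln n/n)^{1/6}$ for infinitely many $n$.

**Remark 4.2.** In [2], the admissible values of $\kappa$ depend on the constants in (A2) and (A3). Here they depend only on the basis, $m$ and $p$. Theorem 4.1 also holds for every $\kappa$ with the deviation property required in [2]; see Remark 5.1.

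## 5. PROOFS

Below, $C$ and $c$ denote positive constants that are independent of $j$, $k$ and $n$ and may vary between occurrences. Theorem 4.1 rests on two propositions, one probabilistic and one deterministic.

**Proposition 5.1.** *Assume (A1), (A2), $p\ge1$ and $\kappa\ge2K(1+ap)$. If $j\ge\tau$ and $2^j\le n/\ln n$, then*
$$\mathbb E|\hat c_{j,k}-c_{j,k}|^p\le2t_j^p,\qquad \mathbb E|\tilde d_{j,k}-d_{j,k}|^p\le3^p\big(\min(|d_{j,k}|,t_j)^p+t_j^pn^{-ap}\big).$$

**Proposition 5.2.** *Let $p\ge1$ and $f^{(m)}\in B^s_{r,q}(M)$, and define $e_j\ge0$ by*
$$e_j^p=2^{j(p/2-1)}\sum_k\min(|d_{j,k}|,t_j)^p.$$
*Then $\sum_{j=\tau}^{j_1}e_j\le C\varphi_n^{1/p}$.*

**Proof of Proposition 5.1:** Let $w$ be $\phi_{j,k}$ or $\psi_{j,k}$. Since $\int_0^1Tw(zx)\,dz=(-1)^mw^{(m)}(x)$, conditioning on $X_1$ and integrating by parts $m$ times gives
$$\mathbb E\,Tw(Y_1)=(-1)^m\int_0^1fw^{(m)}=\int_0^1f^{(m)}w.$$
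So the error $\xi$ of the empirical coefficient is centered.

Put $V_i=Tw(Y_i)/(K2^{j(m+1)})$. By (2.1), $|V_i|\le2^{j/2}\le1/\varepsilon$. By (3.1), $y^2g(y)\le1$, so (2.1) also gives $\mathbb EV_i^2\le1$. As $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\pm\varepsilon V_i}\le1\pm\varepsilon\mathbb EV_i+\varepsilon^2\le e^{\pm\varepsilon\mathbb EV_i+\varepsilon^2}.$$
Set $Z=2|\xi|/t_j$ and $L=\kappa/(2K)\ge1+ap$. By independence and $n\varepsilon^2=\ln n$,
$$\mathbb E\,n^{LZ}=\mathbb E\exp\Big(\varepsilon\Big|\sum_{i=1}^n(V_i-\mathbb EV_i)\Big|\Big)\le2e^{n\varepsilon^2}=2n.\tag{5.1}$$
On $\{Z>1\}$ we have $Z^p\le e^{p(Z-1)}\le n^{L(Z-1)}$. Therefore
$$\mathbb E\big(|\xi|^p\mathbf 1_{\{|\xi|>t_j/2\}}\big)\le(t_j/2)^p\,2n^{1-L}\le t_j^pn^{-ap}.\tag{5.2}$$
This proves the first inequality.

For the second, drop the indices. If $|\hat d|\ge t$, then $|\tilde d-d|=|\xi|$ and $|d|\ge t-|\xi|$. If $|\hat d|<t$, then $|\tilde d-d|=|d|\le t+|\xi|$. In both cases,
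$$|\tilde d-d|\le\begin{cases}\frac32\min(|d|,t),&|\xi|\le t/2,\\ 3|\xi|,&|\xi|>t/2.\end{cases}$$
Now apply (5.2). □

**Proof of Proposition 5.2:** For $0<u\le p$, the comparison of $\ell_u$ and $\ell_r$ on $2^j$ coordinates gives
$$\sum_k|d_{j,k}|^u\le2^{j(1-u/r)_+}\|(d_{j,k})_k\|_{\ell_r}^u.$$
With (1.2) and (2.2), this yields
$$e_j^p\le2^{j(p/2-1)}t_j^{p-u}\sum_k|d_{j,k}|^u\le(\kappa\varepsilon)^{p-u}\,b_j^u\,2^{j\gamma(u)},\tag{5.3}$$
where
$$\gamma(u)=a(p-u)-su+(u/r-1)_+.$$

On $[0,\infty)$, the function $\gamma$ is continuous and strictly decreasing. Its slope is $-(s+a)$ before $r$ and $-(s+a-1/r)$ after $r$. Also,
$$\gamma(0)=ap,\qquad\gamma(r)=a(p-r)-rs,\qquad\gamma(p)=-ps_*.$$
So $\gamma$ has a unique zero $u_0>0$. The three regimes are $u_0<r$, $u_0>r$ and $u_0=r$. Solving the affine equation $\gamma(u_0)=0$ gives $p-u_0=p\alpha$ in each of them.

*Case $u_0\ne r$.* On the affine piece containing $u_0$, write $\gamma(u)=\beta(u_0-u)$ with $\beta>0$, and put $x_j=\varepsilon2^{j\beta}$. For $u\in(0,p]$ in this piece, (5.3) and $b_j\le M$ give
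$$e_j\le C\varepsilon^\alpha x_j^{(u_0-u)/p}.\tag{5.4}$$
If $u_0<p$, take $u=u_0\pm\delta$ for a small fixed $\delta>0$. Since $(x_j)$ is geometric,
$$\sum_je_j\le C\varepsilon^\alpha\sum_{j\in\mathbb Z}\min(x_j,1/x_j)^{\delta/p}\le C\varepsilon^\alpha.$$
If $u_0\ge p$, then $s\le1/r-1/p$, so $r<p$ and $\beta<a$. By (3.3), $x_j\le1$ for $j\le j_1$, and (5.4) with $u=r$ gives the same bound for the sum over $j\le j_1$.

*Case $u_0=r$.* Here $a(p-r)=rs>0$, so $r<p$. Take $u=r$ in (5.3). Hölder's inequality and $j_1\le C\ln n$ give
$$\sum_{j=\tau}^{j_1}e_j\le C\varepsilon^\alpha\sum_{j=\tau}^{j_1}b_j^{r/p}\le C\varepsilon^\alpha(\ln n)^{1-r/(pq)}=C\varphi_n^{1/p}.\qquad\square$$

**Proof of Theorem 4.1:** At each point, only a bounded number of the $\psi_{j,k}$ of level $j$ are nonzero. Hence, for any real numbers $\theta_k$,
$$\Big\|\sum_k\theta_k\psi_{j,k}\Big\|_p^p\le C\sum_k|\theta_k|^p\|\psi_{j,k}\|_p^p\le C2^{j(p/2-1)}\sum_k|\theta_k|^p.\tag{5.5}$$
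The same holds for the $\phi_{j,k}$. Minkowski's inequality over the levels, (5.5) and Proposition 5.1 give
$$\Big(\mathbb E\big\|\hat f^{(m)}_{hard}-\Pi f^{(m)}\big\|_p^p\Big)^{1/p}\le C\varepsilon+C\sum_{j=\tau}^{j_1}\Big(e_j+\varepsilon\,(2^j/n)^a\Big).\tag{5.6}$$
As $2^{j_1}\le n$, the terms other than the $e_j$ add up to at most $C\varepsilon\le C\varepsilon^\alpha$. Proposition 5.2 now proves (4.1).

By (5.5) and the second inequality of (5.3) with $u=p$, level $j$ of $f^{(m)}$ has $L_p$-norm at most $C2^{-js_*}$. Thus, if $s_*>0$,
$$\|f^{(m)}-\Pi f^{(m)}\|_p\le C2^{-j_1s_*}.\tag{5.7}$$
Suppose that $r\ge p$ or $s\ge1/r$. Then $s_*>0$, and the slopes of $\gamma$ on $[0,p]$ are at most $-a$. Therefore
$$ps_*=\gamma(u_0)-\gamma(p)\ge a(p-u_0)=ap\alpha.$$
By (3.3), the right side of (5.7) is at most $C\varepsilon^{s_*/a}\le C\varepsilon^\alpha$, and (4.2) follows. □

This completes the proof of the main bound. What follows concerns its range of validity.

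**Proof of Theorem 4.2:** Hölder's inequality on each support, together with the bounded overlap of the supports, gives a counterpart of (5.5):
$$2^{j(p/2-1)}\sum_k\Big|\int_0^1h\,\psi_{j,k}\Big|^p\le C\|h\|_p^p.\tag{5.8}$$
The same holds for the $\phi_{j,k}$.

*Part 1.* By (4.1) and (3.3), it suffices to show that $\|h\|_p\le C2^{-j_1\sigma}$ for $h=f^{(m)}-\Pi f^{(m)}$. If $s\ge1/r-1/2$, this is (5.7).

Otherwise, $s_*>0$ forces $r<p<2$. We have $\|h\|_2\le C_*$, and (5.7) with $r$ in place of $p$ gives $\|h\|_r\le C2^{-j_1s}$. With $\theta=(1/r-1/p)/(1/r-1/2)$, Hölder's inequality yields
$$\|h\|_p\le\|h\|_r^{1-\theta}\|h\|_2^\theta\le C2^{-j_1s(1-\theta)}=C2^{-j_1\sigma}.$$

*Part 2.* For each large $j$, choose a set $\Lambda_j$ of $\lceil2^{j(1-\omega)}\rceil$ indices of wavelets supported in $[1/4,3/4]$. Summing over these $j$, define
$$G=\sum_jj^{-2}\,2^{j(\omega/r-s-1/2)}\sum_{k\in\Lambda_j}\psi_{j,k}.$$
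For $v\ge1$, the $\ell_v$-norm of the level $j$ coefficients of $G$, multiplied by $2^{j(1/2-1/v)}$, is of exact order
$$j^{-2}\,2^{j(\omega/r-\omega/v-s)}.\tag{5.9}$$
Taking $v=2$ shows that $G\in L_2([0,1])$, because $\omega(1/r-1/2)\le s$. Taking $v=r$ shows that $G$ satisfies (2.2) for some $M$. For $v=p$, (5.9) equals $j^{-2}2^{-j\sigma}$.

Next we write $G=\lambda_1f_1^{(m)}-\lambda_2f_2^{(m)}$, with constants $\lambda_1,\lambda_2>0$ and two admissible densities $f_1,f_2$.

- If $m=0$, normalize the positive and negative parts of $G$. Both are nonzero since $\int G=0$. Both inherit (2.3) from $G$, and (2.3) applies since $s<1$.
- If $m\ge1$, let $G_m$ be the $m$-fold primitive of $G$ starting at $0$. It is continuous, and it vanishes outside $[1/4,3/4]$ because the wavelets are orthogonal to polynomials of degree less than $m$. Choose a smooth function $\chi\ge|G_m|$ with compact support in $(0,1)$, and normalize $\chi+G_m$ and $\chi$.

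In both cases the densities vanish near $0$ and $1$, satisfy (A1)–(A3), and have their $m$-th derivatives in some $B^s_{r,q}(M)$.

The estimator has no component at level $j=j_1+1$. Apply (5.8) at this level to $f_i^{(m)}-\hat f^{(m)}_{hard}$. By (5.9) and the triangle inequality, for each large $n$ there is an $i\in\{1,2\}$ such that, whatever the data,
$$\big\|\hat f^{(m)}_{hard}-f_i^{(m)}\big\|_p\ge c\,(\ln n)^{-2}\varepsilon^{\sigma/a}.$$
One value of $i$ occurs for infinitely many $n$. Since $\sigma/a<\alpha$, that density violates (4.2).

*Part 3.* Here $\alpha\le0$, so $\varphi_n\ge1$. The functions $\phi_{j_1+1,k}$ form an orthonormal basis of the range of $\Pi$. Hence (5.5) and (5.8) give $\|\Pi h\|_p\le C\|h\|_p$. If $f^{(m)}\in L_p([0,1])$, then (4.2) follows from (4.1). Otherwise the risk is infinite, because $\hat f^{(m)}_{hard}$ is bounded.

*Part 4.* When $s_*>0$, that is $u_0<p$, the proofs of (4.1) and (5.7) use only $2^{j_1}\le n/\ln n$. Both slopes of $\gamma$ are less than $-1/2$, so $s_*\ge\alpha/2$. With the new $j_1$, the right side of (5.7) is at most $C\varepsilon^{2s_*}\le C\varepsilon^\alpha$. □

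**Remark 5.1.** In [2], $\kappa$ is chosen so that $\mathbb P(|\hat d_{j,k}-d_{j,k}|\ge t_j/2)\le2\varepsilon^{2p}$. Theorem 4.1 holds for any such $\kappa$. Indeed, (5.1) is valid for every $\kappa>0$, and Jensen's inequality turns it into $\mathbb Ee^{LZ}\le2e$. Hence $\mathbb E|\xi|^{2p}\le Ct_j^{2p}$ for all the coefficients. For the $\hat d_{j,k}$, the Cauchy–Schwarz inequality then gives (5.2) with $C\varepsilon^p$ in place of $n^{-ap}$. The last terms in (5.6) become $C\varepsilon^22^{ja}$, and by (3.3) their sum is still at most $C\varepsilon$.

**Remark 5.2.** Under (A1), (A2) and $s_*>0$, the bound of [2, Theorem 4.1] for the linear estimator $\sum_k\hat c_{j_0,k}\phi_{j_0,k}$ follows as well. For $2^j\le n$, the calculation leading to (5.1), with $n^{-1/2}$ in place of $\varepsilon$, gives
$$\mathbb E\exp\big(\sqrt n\,|\xi|/(K2^{j(m+1)})\big)\le2e.$$
By (5.5) and (5.7), the risk is at most $C(2^{j_0a}n^{-1/2}+2^{-j_0s_*})^p$. For $2^{j_0}$ of order $n^{1/(2s_*+2m+3)}$, this is at most $Cn^{-s_*p/(2s_*+2m+3)}$.
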